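\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{Sharp error bounds for Schr\"odinger-F\"ollmer samplers\\ at high temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
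The Schr\"odinger-F\"ollmer sampler (SFS) has a temperature $\beta$, and raising it has been
recommended for multimodal targets. The hypotheses of the known $\mathcal O(1/M)$ total variation
bound, where $M$ is the number of Monte Carlo samples per step, hold for a given target at no more
than one temperature. Moreover, the importance weights in the drift degenerate once
$\beta\gg M^{2/d}$. In this paper we show that the sampler nevertheless does not break down. For a
class of targets containing all Gaussian mixtures and the double-well potential, and for
sufficiently small step-sizes, the total variation error is $\mathcal O(1/M)$ at each fixed large
temperature and, if $d\ge3$, is $\mathcal O(M^{-2/d})$ uniformly over all large temperatures. For
$\beta\ge M^{2/d}$ the order $M^{-2/d}$ is exact for every target in the class. We also identify the
error: to leading order, the sampler adds an isotropic confining quadratic to the potential. If
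$d\le2$, the uniform rate is $M^{-1+o(1)}$. By contrast, the sampler with the gradient-free drift
estimator escapes to infinity as $\beta\to\infty$, for every $M$ and every choice of step-size.
\end{abstract}

\section{Introduction}
Many computations in statistics and physics require samples from a multimodal distribution
\begin{equation}\label{eq:target}
 \mu(\mathrm dy)\propto e^{-V(y)}\dd y,\qquad y\in\R^d .
\end{equation}
Langevin methods produce them only after the chain has mixed between the modes. The
Schr\"odinger-F\"ollmer sampler (SFS) of Huang et al.\ \cite{Huang} instead discretizes a diffusion
that starts at the origin and has law $\mu$ at time one. Wang and Zhang \cite{WZ1} studied a version
with a temperature $\beta$, in which the reference law is $\mathcal N(0,\beta\mathbf I_d)$. The drift
is a ratio of two Gaussian integrals involving $g_\beta=\mathrm d\mu/\mathrm d\mathcal
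N(0,\beta\mathbf I_d)$, and in general it must be estimated from $M$ Monte Carlo samples.

For the Euler scheme with step-size $h$, Wasserstein bounds of order $\sqrt h+M^{-1/2}$ were proved in
\cite{Huang,Jiao}. The order in $h$ was improved in \cite{WZ1}, and again for a Runge-Kutta scheme in
\cite{LWZ}. A likelihood-free variant is analyzed in \cite{RHO}. For the exact drift, convergence in
total variation is studied in \cite{EN,KN}, and \cite{KN} obtains the order $\sqrt h$ under finite
relative Fisher information. The closest work to ours is \cite{WZ2}, where Wang and Zhang prove the
total variation bound $C(dh|\ln h|+d/M)$ when $g_\beta$ is bounded below and is Lipschitz together with
its first three derivatives. For a related reverse diffusion, Vacher, Chehab and Korba \cite{VCK}
cover all Gaussian mixtures. They proceed through the mean-square error of the estimated score, and
their bound on it grows with the noise level.

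The experiments of \cite{WZ2} with the exact drift show that raising $\beta$ can recover missing modes.
The bound of \cite{WZ2} cannot compare two temperatures, however. Indeed, if $g_\beta$ is bounded below
and $\beta'<\beta$, then $g_{\beta'}$ grows at least like $e^{c|y|^2}$ and is not Lipschitz. With a
Monte Carlo drift there is also a reason to distrust high temperatures. The first step draws $M$ points
from $\mathcal N(0,\beta\mathbf I_d)$, of which about $M\beta^{-d/2}$ fall where $\mu$ has its mass.
If $\beta\gg M^{2/d}$, then at most steps there is no such point. This leads to the following question.

\medskip
{\it For a fixed target and a fixed sample size $M$, does the sampler break down when
\textbf{the temperature is raised without bound}? If it does not, what does it sample?}
\medskip

Our starting point is an identity for the mean of the estimated drift. When the remaining variance is
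$s=\beta(1-t)$, the exact drift is proportional to $m-x$, where $m$ is the conditional mean of the
endpoint. The mean estimated drift is instead proportional to $\zeta-\theta x$, and the scalar
$\theta$ is always larger than one. It is close to one for $s\ll M^{2/d}$ and very large for
$s\gg M^{2/d}$. Thus a degenerate estimator pulls the path too strongly toward the target. The path
arrives at the scale $s=M^{2/d}$ too concentrated, by an amount that stays bounded as
$\beta\to\infty$. This observation suggests an error of order $M^{-1/d}$. A reflection argument shows
that the term of that order cancels, and the inequality $\theta>1$ shows that the next one does not.

Put $\bar\beta=\min\{\beta,M^{2/d}\}$. Up to a discretization error of order
$\sqrt h\,\beta^\alpha(\ln M)^{2\alpha}$, where $\alpha$ is the growth exponent of $V$, our results for
the output $\tilde Y_1$ are the following.
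\begin{itemize}
\item At every fixed sufficiently large temperature, the total variation error is $\mathcal O(1/M)$.
This extends the Monte Carlo rate of \cite{WZ2} to all Gaussian mixtures and to the double-well
potential. If $d\le2$, the error is at most $M^{-1+o(1)}$ uniformly in the temperature.
\item If $d\ge3$ and $\beta$ is at least a positive power of $M$, the error is
$\bar\beta^{d/2-1}M^{-1+o(1)}$. It saturates at $\beta=M^{2/d}$, and for every target in our class
\[
 cM^{-2/d}\le\|\Law(\tilde Y_1)-\mu\|_{\TV}\le CM^{-2/d}\qquad\text{for all }\beta\ge M^{2/d}.
\]
\item In the same regime, the output is to leading order a sample from the potential
$V(y)-a\cdot y+\kappa|y|^2$ with $\kappa>0$. A high temperature therefore makes the output too
concentrated.
\item These conclusions depend on the estimator. If the gradient is removed by Stein's identity, then
for every fixed $M$ the total variation error tends to its maximal value as $\beta\to\infty$.
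\end{itemize}
To our knowledge, no bound uniform in the temperature, and no matching lower bound, was previously
available. Our constants depend on $V$ and $d$. We have not optimized the discretization term, whose
order in $h$ is lower than that in \cite{WZ2}.

Section \ref{sec:setting} fixes the setting and Section \ref{sec:main} states the results. Section
\ref{sec:prelim} collects the estimates on the mean drift and on the diffusion that it drives. The two
theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclusion} lists open questions.
The appendices contain the remaining proofs.

\section{Schr\"odinger-F\"ollmer diffusion at high temperatures}\label{sec:setting}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\mu(\phi)=\int\phi\dd\mu$, and
$\|\mu_1-\mu_2\|_{\TV}=\sup_{|\phi|\le1}|\mu_1(\phi)-\mu_2(\phi)|$. For $z\in\R^d$ and $\kappa\ge0$, let
\[
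 \mu^{z,\kappa}(\mathrm dy)\propto e^{z\cdot y-\kappa|y|^2}\mu(\mathrm dy)
\]
be the tilted probability measure. The positive constants $c,C$, and those implicit in
$\mathcal O(\cdot)$, may depend on $V$, $d$ and fixed auxiliary parameters. They never depend on
$\beta$, $M$, $h$ or a test function $|\phi|\le1$. The same applies to the threshold in the phrase
``for large $M$''.

\subsection{The process in the variance scale}
\begin{assumption}\label{ass}
The potential $V$ is of class $C^2$, and there are $\alpha\ge2$ and $A\ge1$ such that
\[
 V(y)\ge A^{-1}|y|^\alpha-A,\qquad |\nabla V(y)|\le A(1+|y|)^{\alpha-1},\qquad
 \|\nabla^2V(y)\|\le A(1+|y|)^{2\alpha-2}.
\]
\end{assumption}
Every finite mixture of nondegenerate Gaussians satisfies this with $\alpha=2$, and
$V(y)=|y|^4/4-|y|^2/2$ satisfies it with $\alpha=4$. Assumption \ref{ass} and the condition
$\beta\ge A$ are in force throughout. The function $g(y)=\exp(-V(y)+|y|^2/(2\beta))$ is a constant
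multiple of $g_\beta$, and uniformly in $\beta$,
\begin{equation}\label{eq:g}
 e^{-C(1+|y|^\alpha)}\le g(y)\le Ce^{-c|y|^\alpha}.
\end{equation}
The first two derivatives of $\ln g$ obey the same bounds as those of $V$, up to a constant.

We index paths by the remaining variance $s=\beta(1-t)$. Thus \emph{time runs from $s=\beta$ down to
$s=0$}, and filtrations, stopping times and It\^o's formula refer to this direction. Let
\[
 q(x,s)=\E g(x+\sqrt s\,\xi),\quad \xi\sim\mathcal N(0,\mathbf I_d),\qquad f=\nabla_x\ln q .
\]
The Schr\"odinger-F\"ollmer process started from $x$ at time $s$ is Brownian motion reweighted by $g$
of its endpoint, and it has drift $f$; see \cite{Lehec,Huang}. Given the endpoint it is a Brownian
bridge, and the endpoint has law
\begin{equation}\label{eq:posterior}
 \mu_{x,s}:=\mu^{x/s,\;(1/s-1/\beta)/2}.
\end{equation}
In particular $\mu_{0,\beta}=\mu$. If $m(x,s)$ denotes the mean of $\mu_{x,s}$, then
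\begin{equation}\label{eq:exact}
 sf(x,s)=m(x,s)-x .
\end{equation}

\section{Schr\"odinger-F\"ollmer samplers at high temperatures}\label{sec:main}
\subsection{The sampler with the gradient estimator}
For $M\ge2$ and independent standard Gaussian vectors $\xi=(\xi_1,\dots,\xi_M)$, set
\begin{equation}\label{eq:F}
 y_j=x+\sqrt s\,\xi_j,\qquad w_j=\frac{g(y_j)}{\sum_{i}g(y_i)},\qquad
 F(x,s,\xi)=\sum_{j=1}^Mw_j\nabla\ln g(y_j).
\end{equation}
With $h=1/N$ and $t_n=nh$, the sampler analyzed in \cite{WZ2} is
\begin{equation}\label{eq:scheme}
 \tilde Y_{t_{n+1}}=\tilde Y_{t_n}+\beta h\,F\big(\tilde Y_{t_n},\beta(1-t_n),\xi^{(n)}\big)
 +\sqrt\beta\,(W_{t_{n+1}}-W_{t_n}),\qquad \tilde Y_0=0 .
\end{equation}
Here $W$ is a Brownian motion, and the $\xi^{(n)}$ are copies of $\xi$ independent of each other and
of $W$. At $\beta=\infty$, $F$ is the score estimator of \cite{iDEM}. Define
\[
 \bar\beta=\beta\wedge M^{2/d},\qquad r_{M,\beta}=\frac{\bar\beta^{d/2-1}}{M},\qquad
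 D_h=\sqrt h\,\beta^\alpha(\ln M)^{2\alpha}.
\]

\begin{thm}[Main result: error bounds uniform in the temperature]\label{thm:upper}
Let Assumption \ref{ass} hold and let $p\in(0,1)$. For all $\beta\ge A$, $M\ge2$ and $h=1/N$,
\begin{align}
 \|\Law(\tilde Y_1)-\mu\|_{\TV}&\le CD_h+\frac{C\beta^{d/2+\alpha}}M,\label{eq:fixed}\\
 \|\Law(\tilde Y_1)-\mu\|_{\TV}&\le CD_h+\frac{C_p}{M^p}
 +\frac{C_p}{\bar\beta}\Big(\frac{\bar\beta^{d/2}}M\Big)^p.\label{eq:uniform}
\end{align}
In particular, the error is at most $CD_h+CM^{-2/d}$ if $d\ge3$, and at most $CD_h+C_pM^{-p}$ if
$d\le2$.
\end{thm}

\begin{thm}[Main result: form of the error and lower bound]\label{thm:ridge}
Let Assumption \ref{ass} hold, let $d\ge3$ and let $\delta\in(0,2/d]$. There is $c_0>0$ with the
following property. For every $\eta>0$, all large $M$ and all $\beta\ge M^\delta$, there are
$a\in\R^d$ and $\kappa\ge c_0r_{M,\beta}$ such that, for every $h=1/N$,
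\begin{equation}\label{eq:ridge}
 \|\Law(\tilde Y_1)-\mu^{a,\kappa}\|_{\TV}\le\eta\,r_{M,\beta}+CD_h .
\end{equation}
If $V$ is even, one may take $a=0$. Moreover, for all large $M$ and all $\beta\ge M^\delta$,
\begin{equation}\label{eq:lower}
 \|\Law(\tilde Y_1)-\mu\|_{\TV}\ge c\,r_{M,\beta}-CD_h .
\end{equation}
\end{thm}

For $d\ge3$, $\beta=M^\gamma$ with $\gamma>0$, and small $h$, the two theorems show that the error is
\[
 M^{-\max\{1-\gamma(d/2-1),\;2/d\}+o(1)},
\]
and for $\gamma\ge2/d$ they determine it up to a constant factor. If $V$ is even, \eqref{eq:ridge}
implies that each fixed ball centered at the origin receives too much mass. In a symmetric mixture,
the inner modes therefore gain weight from the outer ones.

For fixed $M$, a number of steps of order $\beta^{2\alpha}$ makes $D_h$ as small as we wish. The
uniform bound is not explained by the total number $NM$ of samples. Indeed, if $d>4\alpha$, then $NM$
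independent draws from $\mathcal N(0,\beta\mathbf I_d)$ all miss any fixed ball with probability
tending to one as $\beta\to\infty$.

\subsection{The sampler with the gradient-free estimator}
Stein's identity gives a second estimator of the same drift \cite{Huang}, namely
$s^{-1/2}\sum_jw_j\xi_j$. Let $\hat Y$ be the scheme \eqref{eq:scheme} with this estimator in place of
$F$. The following result is proved in Appendix \ref{app:stein}.

\begin{prop}\label{prop:stein}
For every fixed $M$ and $R>0$, we have $\sup_{h}\PP(|\hat Y_1|\le R)\to0$ as $\beta\to\infty$.
Consequently $\inf_h\|\Law(\hat Y_1)-\mu\|_{\TV}\to2$.
\end{prop}

\section{Preliminary results}\label{sec:prelim}
\subsection{The mean drift}
Let $b(x,s)=\E F(x,s,\xi)$. In the notation of \eqref{eq:F}, define
\[
 \theta(x,s)=\E\sum_{j=1}^M\ln\frac1{1-w_j},\qquad
 \zeta(x,s)=\E\sum_{j=1}^My_j\ln\frac1{1-w_j}.
\]
\begin{lem}\label{lem:identity}
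For $s>0$ we have $sb(x,s)=\zeta(x,s)-\theta(x,s)x$ and $\theta(x,s)>1$.
\end{lem}
\begin{proof}
We have $-\ln(1-w_j)=\ln\sum_ig(y_i)-\ln\sum_{i\ne j}g(y_i)$. The gradient of this function in $y_j$ is
$w_j\nabla\ln g(y_j)$, and both grow at most polynomially. Gaussian integration by parts gives
$s\,\E[w_j\nabla\ln g(y_j)]=-\E[(y_j-x)\ln(1-w_j)]$, and we sum over $j$. The inequality follows from
$-\ln(1-w)>w$ and $\sum_jw_j=1$.
\end{proof}
This is the leave-one-out gradient formula of Mnih and Rezende \cite{MR} for a Gaussian location
family. The inequality $\theta>1$ also follows from the monotonicity of importance weighted bounds
\cite{BGS}. We need quantitative versions, expressed through
\[
 \lambda(x,s)=\frac{Me^{-|x|^2/(2s)}}{(2\pi s)^{d/2}},\qquad \rho=1\vee\lambda^{-1/d},\qquad
 \omega=\frac{\rho^{\alpha+1}}{1+\lambda}.
\]
Here $\lambda$ is the intensity of the points $y_j$ at the origin, and $\lambda^{-1/d}$ is their
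spacing there.

\begin{lem}\label{lem:drift}
Let $M\ge8$ and suppose that $\rho\,(\sqrt s+|x|)\le s$. Then
\begin{gather}
 \theta\ge c\rho^\alpha,\qquad \theta-1\ge\frac{c\,\theta}{1+\lambda},\qquad
 |\zeta|\le C\rho^{\alpha+1},\label{eq:theta-low}\\
 (\theta-1)+|\zeta-m|\le C\omega .\label{eq:theta-up}
\end{gather}
If in addition $d\ge2$ and $|x'|=|x|$, then
\begin{equation}\label{eq:angular}
 |\theta(x,s)-\theta(x',s)|\le C\omega|x|/s .
\end{equation}
\end{lem}
The proof is in Appendix \ref{app:drift}.

\subsection{A priori estimates for the averaged diffusion}
Let $\Pi$ be the projection onto the centered ball of radius $R_0=\sqrt\beta\ln M$, and let $B$ be a
Brownian motion. The \emph{averaged diffusion} is the solution of
\begin{equation}\label{eq:X}
 X_s=\int_s^\beta b(\Pi X_r,r)\dd r+B_{\beta-s},\qquad 0\le s\le\beta .
\end{equation}
Its drift is bounded and Lipschitz in space, as shown in Appendix \ref{app:compare}. Let $\mathcal X$
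be the event that $|X|$ reaches $R_0$. That appendix also proves the next two lemmas, which compare
$X$ with the sampler and with the exact process.

\begin{lem}\label{lem:euler}
We have $\|\Law(\tilde Y_1)-\Law(X_0)\|_{\TV}\le CD_h+2\PP(\mathcal X)$.
\end{lem}

\begin{lem}\label{lem:final}
Let $1\le s\le\beta$ and $|x|\le s\wedge(R_0/2)$. If $X$ is started from $x$ at time $s$, then
\[
 \|\Law(X_0)-\mu_{x,s}\|_{\TV}+\PP(\mathcal X)\le\frac{C(\sqrt s+|x|)^{2\alpha}}{1+\lambda(x,s)} .
\]
\end{lem}

Lemma \ref{lem:final} suffices when $s$ is at most a small power of $M$. To treat larger $s$, fix
$0<\varepsilon<1/(\alpha+d+1)$ and $T\ge1$. For the rest of this section, assume that $M$ is large
and that $\beta>M^\varepsilon$. Set
\[
 s_1=M^\varepsilon,\qquad s_*=M^{2/d},\qquad s_2=\beta\wedge Ts_*,\qquad
 \Lambda_s=Ms^{-d/2},\qquad U_s=X_s/\sqrt s .
\]
We kill the process when $|U|^2$ reaches $2(1-\varepsilon)\ln M$, and denote by $\cA_s$ the event that
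it is alive at time $s$. For a function $G$ of $(X_s,s)$ we write $\E^*G=\E[G\one_{\cA_s}]$ and
$\|G\|_\nu=(\E^*|G|^\nu)^{1/\nu}$. The functions $\theta,\zeta,m,\lambda,\rho,\omega$ are evaluated at
$(X_s,s)$ unless indicated otherwise.

On $\cA_s$ with $s\ge s_1$ we have $|X_s|\le R_0/2$ and $\lambda\ge cM^\varepsilon s^{-d/2}$, so
\[
 \rho\,(\sqrt s+|X_s|)/s\le C(M^{-\varepsilon/2}+M^{-\varepsilon/d})\sqrt{\ln M}.
\]
Thus Lemma \ref{lem:drift} applies, $|X_s|\le s$, and $|\zeta|\le C\rho\theta\le\eta_M\theta\sqrt s$ for
a sequence $\eta_M\to0$. By Lemma \ref{lem:identity}, in the time $\sigma=-\ln s$ the process $U$ has
generator
\begin{equation}\label{eq:generator}
 \cL=\tfrac12\Delta+\big\{(\tfrac12-\theta)u+\zeta/\sqrt s\big\}\cdot\nabla .
\end{equation}
For $|u|\ge1$ its drift points inward:
\begin{equation}\label{eq:inward}
 u\cdot\big\{(\tfrac12-\theta)u+\zeta/\sqrt s\big\}
 \le\big(\tfrac12-(1-\eta_M)\theta\big)|u|^2\le-\tfrac14\theta|u|^2 .
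\end{equation}

\begin{lem}\label{lem:moments}
We have $\PP(\cA_{s_1}^c)\le CM^{-1+2\varepsilon}$. For all $\nu\ge1$ and $s\in[s_1,\beta]$,
\begin{equation}\label{eq:mom-all}
 \|U_s\|_\nu\le C,\qquad
 \big\|(1+|U_s|^2)\rho^{\alpha+1}\big\|_\nu\le C(1+s/s_*)^{(\alpha+1)/2},
\end{equation}
with $C$ independent of $T$. For every $p\in(0,1)$ there is $\nu>1$ such that, for all $j\ge0$ and
$s\in[s_1,s_2]$,
\begin{equation}\label{eq:mom-omega}
 \big\|(1+|U_s|)^j\omega\big\|_\nu\le C\Lambda_s^{-p}.
\end{equation}
\end{lem}
\begin{proof}
Take a smooth radial function $\psi$, nondecreasing in $|u|$, that vanishes for $|u|\le1$ and equals
$|u|^2/2$ for $|u|\ge2$. Put $G_k=e^{k\psi}$ for $k>0$. By \eqref{eq:inward}, $\cL G_k\le C$ for
$|u|\le2$, while for $|u|\ge2$,
\begin{equation}\label{eq:LG}
 \cL G_k\le kG_k\Big\{\frac d2+|u|^2\Big(\frac{1+k}2-(1-\eta_M)\theta\Big)\Big\}.
\end{equation}
If $k<1$, then $\theta\ge1$ gives $(\cL+1)G_k\le C$ for large $M$. It\^o's formula for $e^\sigma G_k(U)$,
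stopped at the killing time, yields $\E^*G_k(U_s)\le C$.

Now let $0<p<p'<1$ and $k\ge p$. Since $\theta\ge c\rho^\alpha$, there is $\lambda_0>0$ such that
\eqref{eq:LG} gives $(\cL+1)G_k\le0$ when $|u|\ge2$ and $\lambda\le\lambda_0$. When $|u|\ge2$ and
$\lambda>\lambda_0$, we have $e^{|u|^2/2}\le C\Lambda_s$, and hence
$(\cL+1)G_k\le C|u|^2G_k\le C\Lambda_s^{k-p}G_{p'}$. Therefore
$(\cL+1)G_k\le C(1+\Lambda_s)^{k-p}G_{p'}$ in all cases. As $\Lambda_s$ increases with $\sigma$, It\^o's
formula gives $\E^*G_k(U_s)\le C(1+\Lambda_s)^{k-p}$, that is,
\begin{equation}\label{eq:neg}
 \E^*\lambda^{-k}\le C\Lambda_s^{-k}(1+\Lambda_s)^{k-p}.
\end{equation}
The bounds \eqref{eq:mom-all} follow by H\"older's inequality, since $\Lambda_s^{-1/d}=(s/s_*)^{1/2}$.
For $s\le s_2$ we have $\Lambda_s\ge T^{-d/2}$. Thus \eqref{eq:neg}, with $p'$ in place of $p$, gives
$\E^*\lambda^{-k}\le C\Lambda_s^{-p'}$ for each $k\ge1$. Since
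$\omega\le\lambda^{-1}+\lambda^{-\alpha-1}$, we get $\|\omega\|_{p'/p}\le C\Lambda_s^{-p}$. This proves
\eqref{eq:mom-omega} for $1<\nu<p'/p$.

It remains to bound the killing probability. For $s\ge M^4$ we have $\theta\ge c\rho^2\ge csM^{-2}\ge4d$.
With $\chi=(|u|^2-1)_+$, inequality \eqref{eq:inward} gives
\[
 \cL\chi^4\le24\chi^2|u|^2+4d\chi^3-2\theta\chi^3|u|^2\le|u|^2\chi^2(24-\theta\chi)\le C\theta^{-2}.
\]
So the probability that $|U|$ reaches $2$ at some time $s\ge M^4$ is at most
$C\int_{M^4}^\infty M^4s^{-3}\dd s\le CM^{-4}$. The interval $[s_1,\beta\wedge M^4]$ has length at most
$4\ln M$ in the time $\sigma$. On it $\cL G_{1-\varepsilon}\le C$, and at the killing time
$G_{1-\varepsilon}=M^{(1-\varepsilon)^2}$. Hence
$\PP(\cA_{s_1}^c)\le CM^{-4}+CM^{-(1-\varepsilon)^2}\ln M\le CM^{-1+2\varepsilon}$.
\end{proof}

\subsection{A reflection estimate}
The next lemma shows that the law of $X_s$ is rotation invariant up to a relative error $s^{-1/2}$,
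however long the process has been running.

\begin{lem}\label{lem:reflection}
Let $d\ge2$, $\nu>1$ and $s\in[s_1,s_2]$. Let $e$ be a unit vector and let $\mathsf R$ be the
reflection in $e^\perp$. If $G:\R^d\to\R$ is measurable and $G\circ\mathsf R=-G$, then
\[
 |\E^*G(X_s)|\le Cs^{-1/2}\|G(X_s)\|_\nu .
\]
\end{lem}
\begin{proof}
For $k\ge0$ put $l_k=\beta\wedge2^ks_2$, and let $\cH_k$ be the event that $e\cdot X$ vanishes
somewhere on $[s_2,l_k]$. Set $\cH_{-1}=\emptyset$ and $k_0=\lfloor(\log_2s_*)/(\alpha+2)\rfloor$.

\emph{Step 1: the path has recently crossed the hyperplane.} We claim that, for every $J\ge2$,
\begin{equation}\label{eq:hit}
 \PP(\cA_{s_2}\setminus\cH_k)\le C_J2^{-Jk},\qquad k\le k_0 .
\end{equation}
This is trivial if $k\le0$, and also if $l_k=\beta$, because $X_\beta=0$. In the remaining cases, for
times $r\in[l_{k-1},l_k]$ we have $\theta\ge c\rho^2\ge c2^k$. Moreover $\iota:=|\zeta|/\sqrt r$
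satisfies $\|\iota\|_J\le C2^{k\alpha/2}s_*^{-1/2}\le C2^{-k}$, by \eqref{eq:theta-low} and
\eqref{eq:mom-all}. Where $v=|e\cdot u|$ is positive,
\[
 \cL\sqrt v\le-\frac{1}{8v^{3/2}}-\frac\theta4\sqrt v+\frac{\iota}{2\sqrt v}
 \le-\frac\theta8\sqrt v-\frac1{32}+C_J\iota^J .
\]
Here we used the inequalities $\iota/(2\sqrt v)\le v^{-3/2}/16+C\iota^{3/2}$,
$v^{-3/2}/16+\sqrt v/8\ge1/16$ and $C\iota^{3/2}\le1/32+C_J\iota^J$. Choose $\gamma=c2^k\le\theta/8$.
Apply It\^o's formula to $e^{\gamma\sigma}\sqrt v$ on this time interval, which has $\sigma$-length
$\ln2$. Stop at the killing time or when $v\le1/n$, and let $n\to\infty$. Since the stopped process is
nonnegative, we obtain
\[
 \tfrac1{32}\PP(\cA_{s_2}\setminus\cH_k)\le\frac{\gamma}{2^\gamma-1}\E^*|U_{l_k}|^{1/2}+C_J2^{-Jk},
\]
which proves \eqref{eq:hit}.

\emph{Step 2: reflection after a crossing.} Stop the path at time $s$ or when it is killed, whichever
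comes first. Let $\mathcal R_k$ apply $\mathsf R$ to the part of the path that follows the first zero of
$e\cdot X$ at or after time $l_k$. This map is an involution, and it preserves $|X|$ and the zeros of
$e\cdot X$. After that zero, the reflected process has drift $\mathsf Rb(\mathsf Rx,r)$. By Lemmas
\ref{lem:identity} and \ref{lem:drift}, before killing,
\[
 |\mathsf Rb(\mathsf RX_r,r)-b(X_r,r)|\le Cr^{-1}(1+|U_r|^2)\rho^{\alpha+1}.
\]
Both drifts are bounded. By Girsanov's theorem, the law of the reflected path has a density $e^{L_k}$
with respect to the original law, where $L_k=N_k-\frac12\langle N_k\rangle$ and $N_k$ is the stochastic
integral of the drift difference. For each $n\ge1$, Minkowski's inequality and \eqref{eq:mom-all} give
\[
 \|\langle N_k\rangle\|_{L^n}\le C2^{k(\alpha+1)}\int_s^\infty r^{-2}\dd r=C2^{k(\alpha+1)}s^{-1}.
\]
The Burkholder-Davis-Gundy inequality then yields $\|L_k\|_{L^n}\le C2^{k(\alpha+1)}s^{-1/2}$.

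Let $G^{(k)}=G(X_s)\one_{\cA_s\cap(\cH_k\setminus\cH_{k-1})}$. Both $G^{(k)}$ and $L_k$ change sign
under $\mathcal R_k$. Using $|1-e^L|\le|L|(1+e^L)/2$, we find
\[
 2|\E G^{(k)}|=|\E[G^{(k)}(1-e^{L_k})]|\le\E|G^{(k)}L_k|
 \le\|G(X_s)\|_\nu\,\|L_k\|_{L^{2\nu'}}\,\PP(\cA_{s_2}\setminus\cH_{k-1})^{1/(2\nu')},
\]
where $\nu'$ is the conjugate exponent of $\nu$. For large $J$, \eqref{eq:hit} shows that the sum over
$0\le k\le k_0$ is at most $Cs^{-1/2}\|G(X_s)\|_\nu$. The remaining event $\cA_s\setminus\cH_{k_0}$
contributes at most $C2^{-Jk_0/\nu'}\|G(X_s)\|_\nu$, and $2^{-Jk_0/\nu'}\le Cs_*^{-1/2}\le Cs^{-1/2}$
for large $J$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} and Theorem \ref{thm:ridge}}\label{sec:proof}
As in \cite{WZ2}, we express the weak error through the Kolmogorov equation. Keep the notation and
the standing assumptions of Lemma \ref{lem:moments}, and put $\mathfrak e=M^{-1+(\alpha+d+1)\varepsilon}$.
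For a measurable $\phi$ with $|\phi|\le1$, let $\Phi(x,s)=\mu_{x,s}(\phi)$. Since $q$ and $q\Phi$ solve
the heat equation, $\partial_s\Phi=\frac12\Delta\Phi+f\cdot\nabla\Phi$.

Apply Lemma \ref{lem:final} at time $s_1$ on the event $\cA_{s_1}$, and average it by
\eqref{eq:mom-omega} with $p=1-\varepsilon$. The result is at most
$Cs_1^\alpha\Lambda_{s_1}^{-(1-\varepsilon)}\le C\mathfrak e$. Together with Lemma \ref{lem:euler} and
$\PP(\cA_{s_1}^c)\le C\mathfrak e$, this gives
$\E\phi(\tilde Y_1)=\E^*\Phi(X_{s_1},s_1)+\mathcal O(\mathfrak e+D_h)$. It\^o's formula on $[s_1,s_2]$,
stopped at the killing time, then shows that
\begin{equation}\label{eq:weak}
 \E\phi(\tilde Y_1)=\E^*\Phi(X_{s_2},s_2)+\int_{s_1}^{s_2}\E^*[s\nabla\Phi\cdot\cE]\frac{\mathrm ds}{s^2}
 +\mathcal O(\mathfrak e+D_h),
\end{equation}
where, by \eqref{eq:exact} and Lemma \ref{lem:identity},
\[
 \cE:=s(b-f)=\zeta-m-\sqrt s\,(\theta-1)U_s .
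\]
Here and below, the constant multiplying $D_h$ is the one in Lemma \ref{lem:euler}.

The map $(z,\kappa)\mapsto\mu^{z,\kappa}(\phi)$ has derivatives up to order three bounded on
$\{|z|\le1,\ 0\le\kappa\le1\}$, uniformly in $\phi$. Let $\bar m$ be the mean of $\mu$, and set
\[
 v=\Cov_\mu(\phi,y),\qquad H=\Cov_\mu\big(\phi,(y-\bar m)(y-\bar m)^{\mathsf T}\big).
\]
For $s\ge1$ and $|x|\le s$, formula \eqref{eq:posterior} and Taylor's theorem give, with $u=x/\sqrt s$,
\begin{equation}\label{eq:taylor}
 \Phi=\mu(\phi)+\frac{v\cdot x}{s}+\mathcal O\Big(\frac{1+|u|^2}s\Big),\qquad
 s\nabla\Phi=v+\frac{Hu}{\sqrt s}+\mathcal O\Big(\frac{1+|u|^2}s\Big).
\end{equation}

\begin{lem}\label{lem:expansion}
Let $d\ge2$ and $p\in(0,1)$. Define
\begin{gather*}
 a_0=\frac{\E^*X_{s_2}}{s_2}+\int_{s_1}^{s_2}\E^*\cE\,\frac{\mathrm ds}{s^2},\qquad
 \kappa=\frac1d\int_{s_1}^{s_2}\E^*\big[(\theta-1)|U_s|^2\big]\frac{\mathrm ds}{s^2},\\
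 I_1=\int_{s_1}^{s_2}\Lambda_s^{-p}\frac{\mathrm ds}{s^2},\qquad I_2=\frac{\one_{\{\beta>s_2\}}}{s_2}.
\end{gather*}
Then $|a_0|+\kappa\le C(I_1+I_2)$. Moreover, with $C_1$ independent of $T$,
\[
 \big|\E\phi(\tilde Y_1)-\mu(\phi)-\Cov_\mu\big(\phi,\,a_0\cdot y-\kappa|y-\bar m|^2\big)\big|
 \le C_1I_2+C\big(s_1^{-1/2}I_1+\mathfrak e+D_h\big).
\]
\end{lem}
\begin{proof}
If $s_2=\beta$, then $X_{s_2}=0$ and the first term of \eqref{eq:weak} equals $\mu(\phi)$. Otherwise,
by \eqref{eq:taylor} and \eqref{eq:mom-all}, it differs from $\mu(\phi)+v\cdot\E^*X_{s_2}/s_2$ by at most
$C_1/s_2+C\mathfrak e$. Lemma \ref{lem:reflection} with $G(x)=e\cdot x$ gives $|\E^*X_{s_2}|\le C$.

For the integral, take orthogonal unit vectors $e,e'$, and let
$\theta^e(x,s)=(\theta(x,s)+\theta(\mathsf Rx,s))/2$. The functions $(\theta^e-1)(e\cdot u)$ and
$(\theta^e-1)(e\cdot u)(e'\cdot u)$ are odd under $\mathsf R$. By Lemma \ref{lem:drift},
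$0\le\theta^e-1\le C\omega$ and $|\theta-\theta^e|\le C\omega|u|/\sqrt s$. Hence Lemma
\ref{lem:reflection} and \eqref{eq:mom-omega} give
\[
 \big|\E^*[(\theta-1)(e\cdot U_s)]\big|+\big|\E^*[(\theta-1)(e\cdot U_s)(e'\cdot U_s)]\big|
 \le Cs^{-1/2}\Lambda_s^{-p}.
\]
The first bound and \eqref{eq:theta-up} imply $|\E^*\cE|\le C\Lambda_s^{-p}$. In the second, take for
$e,e'$ the normalized sum and difference of two orthonormal eigenvectors of
$\E^*[(\theta-1)U_sU_s^{\mathsf T}]$. It follows that any two eigenvalues of this matrix differ by at
most $Cs^{-1/2}\Lambda_s^{-p}$. Consequently
\[
 s^{-1/2}\,\E^*[HU_s\cdot\cE]=-\frac{\operatorname{tr}H}d\,\E^*\big[(\theta-1)|U_s|^2\big]
 +\mathcal O(s^{-1/2}\Lambda_s^{-p}).
\]
The remainder in \eqref{eq:taylor} contributes at most
$Cs^{-1}\E^*[(1+|U_s|^2)|\cE|]\le Cs^{-1/2}\Lambda_s^{-p}$. Now insert these estimates into
\eqref{eq:weak} and use $\operatorname{tr}H=\Cov_\mu(\phi,|y-\bar m|^2)$. The bound on $a_0$ follows
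from the estimates of $\E^*X_{s_2}$ and $\E^*\cE$, and $\kappa\le CI_1$ follows from
\eqref{eq:theta-up} and \eqref{eq:mom-omega}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemma \ref{lem:euler} and Lemma \ref{lem:final} with $(x,s)=(0,\beta)$ prove \eqref{eq:fixed}.

For \eqref{eq:uniform} we may assume that $M$ is large and that $p>2/3$. Choose $\varepsilon$ so that
$\mathfrak e\le M^{-p}$, and take $T=1$, so that $s_2=\bar\beta$. If $\beta\le M^\varepsilon$, the claim
follows from \eqref{eq:fixed}. Suppose then that $\beta>M^\varepsilon$.

If $d\ge2$, Lemma \ref{lem:expansion} bounds the error by $C(I_1+I_2+M^{-p}+D_h)$. Since $pd\ne2$,
\[
 I_1\le M^{-p}\int_1^{\bar\beta}s^{pd/2-2}\dd s\le CM^{-p}+C\bar\beta^{-1}\Lambda_{\bar\beta}^{-p}.
\]
If $I_2\neq0$, then $\Lambda_{\bar\beta}=1$ and $I_2=\bar\beta^{-1}$. This proves \eqref{eq:uniform}.

If $d=1$, we use \eqref{eq:weak} directly. Either $s_2=\beta$ or $s_2=M^2$, so its first term is
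$\mu(\phi)+\mathcal O(M^{-1}+\mathfrak e)$. Since $|s\nabla\Phi|\le C$ and
$\E^*|\cE|\le C\sqrt s\,\Lambda_s^{-p}$, its integral is at most
$CM^{-p}\int_1^\infty s^{(p-3)/2}\dd s\le CM^{-p}$.

The last assertions follow from \eqref{eq:uniform} and $1\le\bar\beta\le M^{2/d}$, with $p=3/4$ when
$d\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
Take $\varepsilon=\delta/(4(\alpha+d+1))$ and $p=1-\varepsilon/4$. Let $a_0$ and $\kappa$ be as in Lemma
\ref{lem:expansion}, and put $a=a_0+2\kappa\bar m$. If $V$ is even, then $X$ and $-X$ have the same law
and $\cE$ is odd in $x$, so $a=0$.

\emph{Step 1: the approximation.} We have $M^{-1+\delta/2}\le r_{M,\beta}\le M^{-2/d}$, so
$\mathfrak e=M^{-1+\delta/4}=o(r_{M,\beta})$. Since $pd>2$ and $s_2\le T\bar\beta$,
\[
 I_1\le C\bar\beta^{-1}\Lambda_{\bar\beta}^{-p}\le CM^{\varepsilon/4}r_{M,\beta},\qquad
 I_2\le r_{M,\beta}/T .
\]
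Thus $s_1^{-1/2}I_1$ and $(|a|+\kappa)^2$ are also $o(r_{M,\beta})$ as $M\to\infty$, uniformly in
$\beta\ge M^\delta$. Taylor's theorem gives
\begin{equation}\label{eq:tilt}
 \mu^{a,\kappa}(\phi)=\mu(\phi)+\Cov_\mu\big(\phi,\,a\cdot y-\kappa|y|^2\big)+o(r_{M,\beta}).
\end{equation}
Choosing $T\ge2C_1/\eta$ in Lemma \ref{lem:expansion} proves \eqref{eq:ridge} for large $M$.

\emph{Step 2: the lower bound on $\kappa$.} Let $K$ be a constant. For large $M$, the interval
$\mathcal I=[e^{-K}\bar\beta,\bar\beta]$ lies in $[s_1,s_2]$. Apply It\^o's formula to $|U|^2$ on
$\mathcal I$, stopped at the killing time, using
\[
 \cL|u|^2=d+(1-2\theta)|u|^2+2u\cdot\zeta/\sqrt s .
\]
By Lemma \ref{lem:moments}, the terminal value has expectation at most
$C+2\PP(\cA_{s_1}^c)\ln M=C+o(1)$, with $C$ independent of $K$ and $T$. The same lemma gives
$\E^*|U_s\cdot\zeta|/\sqrt s\le Cs_1^{-1/2}$ on $\mathcal I$. Therefore
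\[
 2\int_{\mathcal I}\E^*\big[\theta|U_s|^2\big]\frac{\mathrm ds}s\ge dK-C-o(1).
\]
Fix $K$ so that the right side is at least $1$ for large $M$. On $\mathcal I$ we have
$1+\lambda\le C\Lambda_{\bar\beta}$, and so $\theta-1\ge c\theta/\Lambda_{\bar\beta}$ by
\eqref{eq:theta-low}. The integrand defining $\kappa$ is nonnegative outside $\mathcal I$ as well.
Hence $\kappa\ge c_0/(\bar\beta\Lambda_{\bar\beta})=c_0r_{M,\beta}$, with $c_0$ independent of $T$ and
thus of $\eta$.

\emph{Step 3: the lower bound on the error.} Let $c_1$ be the distance in $L^1(\mu)$ from $|y|^2$ to the
finite-dimensional space of affine functions. It is positive, because $\mu$ has a density. Taking the
supremum over $\phi$ in \eqref{eq:tilt} gives
$\|\mu^{a,\kappa}-\mu\|_{\TV}\ge c_1\kappa-o(r_{M,\beta})$. Combining this with \eqref{eq:ridge} for
$\eta=c_0c_1/2$ proves \eqref{eq:lower}.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
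In dimension $d\ge3$, the Monte Carlo error of SFS with the gradient estimator grows with the
temperature only until $\beta=M^{2/d}$. Beyond that point it has exact order $M^{-2/d}$, and it acts on
the target like an isotropic Gaussian prior with variance of order $M^{2/d}$. The gradient-free sampler
has no such saturation.

We have not shown that $M^{2/d}a$ and $M^{2/d}\kappa$ converge, and for $1\ll\beta\ll M^{2/d}$ our upper
and lower bounds differ by a factor $M^{o(1)}$. It would also be useful to find a discretization with
the same accuracy whose number of steps grows only logarithmically in $\beta$.

\appendix
\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}
The hypothesis implies $1\le\rho\le\sqrt s$ and $|x|/s\le1/\rho$. Let $\Theta$ be $M$ times the law of
$y_1$. Its density is $\lambda\exp(x\cdot y/s-|y|^2/(2s))$. Pairing $y$ with $-y$ for the lower bound,
we get
\begin{equation}\label{eq:intensity}
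 \Theta(\mathrm dy)\le\lambda e^{|y|/\rho}\dd y,\qquad
 \Theta(|y|\le l)\ge c\lambda l^d\quad\text{for }l\le\sqrt s .
\end{equation}
In particular, $m=\int yg\dd\Theta/\int g\dd\Theta$ satisfies $|m|\le C$ by \eqref{eq:g}.

\emph{Step 1: integral formulas.} For $\tau>0$ and $v\in[0,M]$, set
\begin{gather*}
 \ell(\tau)=\int(1-e^{-\tau g})\dd\Theta,\qquad k(\tau)=\int y(1-e^{-\tau g})\dd\Theta,\\
 K_1(v)=(1-v/M)^{M-1},\qquad K_2(v)=(vK_1(v))'=(1-v)(1-v/M)^{M-2}.
\end{gather*}
If $S_n=\sum_{j\le n}g(y_j)$, then $\E e^{-\tau S_n}=(1-\ell(\tau)/M)^n$. Frullani's formula
$\ln(1+a/S)=\int_0^\infty e^{-\tau S}(1-e^{-\tau a})\dd\tau/\tau$ therefore gives
\[
 \theta=\int_0^\infty\ell K_1(\ell)\frac{\mathrm d\tau}\tau,\qquad
 \zeta=\int_0^\infty kK_1(\ell)\frac{\mathrm d\tau}\tau .
\]
For a unit vector $e\perp x$, differentiating the Gaussian density in $x$ gives
$s\,\partial_e\ell=e\cdot k$. The function $\ell$ increases from $0$ to $M$, and $\int_0^MK_1=1$,
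$\int_0^MK_2=0$. Hence
\begin{equation}\label{eq:three}
\begin{gathered}
 \theta-1=\int_0^\infty(\ell-\tau\ell')K_1(\ell)\frac{\mathrm d\tau}\tau,\qquad
 \zeta-m=\int_0^\infty(k-m\tau\ell')K_1(\ell)\frac{\mathrm d\tau}\tau,\\
 s\,\partial_e\theta=\int_0^\infty e\cdot(k-m\tau\ell')K_2(\ell)\frac{\mathrm d\tau}\tau .
\end{gathered}
\end{equation}
We use the last identity only after integration along an arc of the sphere of radius $|x|$. In that
form it is justified by Fubini's theorem and the estimates below.

\emph{Step 2: upper bounds.} Let $n=\lfloor M/4\rfloor\ge2$. Since $M-2-n\ge M/2$,
\begin{equation}\label{eq:kernel}
 (1+v)|K_i(v)|\le Ce^{-v/4}(1-v/M)^n,\qquad i=1,2 .
\end{equation}
For $\tau\le1$, expanding the exponential and using \eqref{eq:g} and \eqref{eq:intensity} gives
\begin{equation}\label{eq:small}
 c\lambda\tau\le\ell\le C\lambda\tau,\qquad c\lambda\tau^2\le\ell-\tau\ell'\le C\lambda\tau^2,\qquad
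 |k-m\tau\ell'|\le C\lambda\tau^2 .
\end{equation}
So this range contributes at most $C\int_0^1\lambda\tau e^{-c\lambda\tau}\dd\tau\le C/(1+\lambda)$ to
each integral in \eqref{eq:three}.

For $\tau=e^r\ge1$ we have $\ell\ge c\lambda$ and $0\le\tau\ell'\le\ell$. Outside the ball of radius
$C_2(1+r)^{1/\alpha}$, with $C_2$ large, we have $\tau g\le Ce^{-c|y|^\alpha}$. The exterior of this
ball thus contributes at most $C\lambda$ to $\ell$ and to $|k|$, and so $|k|\le C(1+r)^{1/\alpha}\ell$.
Let $y_*$ be the point of $y_1,\dots,y_n$ nearest to the origin. Then
$S_n\ge\exp(-C(1+|y_*|^\alpha))$. By \eqref{eq:kernel}, the range $\tau\ge1$ contributes at most
\[
 Ce^{-c\lambda}\int_0^\infty(1+r)^{1/\alpha}\,\E\exp(-e^rS_n)\dd r
 \le Ce^{-c\lambda}\,\E(1+|y_*|)^{\alpha+1}.
\]
By \eqref{eq:intensity} and $\lambda\ge\rho^{-d}$, we have $\PP(|y_*|>l)\le e^{-c(l/\rho)^d}$ for
$l\le\sqrt s$. Applying the same bound to $y_2,\dots,y_n$ and using $\sqrt s+|x|\le s/\rho$, we also get
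\[
 \E\big[|y_*|^{\alpha+1};\,|y_*|>\sqrt s\big]\le\E|y_1|^{\alpha+1}e^{-c(\sqrt s/\rho)^d}
 \le C(s/\rho)^{\alpha+1}e^{-c(\sqrt s/\rho)^d}\le C\rho^{\alpha+1}.
\]
Hence $\E(1+|y_*|)^{\alpha+1}\le C\rho^{\alpha+1}$, and each integral in \eqref{eq:three} is bounded in
norm by $C\omega$. This proves \eqref{eq:theta-up} and $|\zeta|\le C\rho^{\alpha+1}$. Integration along
a great circle from $x$ to $x'$ proves \eqref{eq:angular}.

\emph{Step 3: lower bounds.} Note that $K_1\ge1/e$ on $[0,1]$. Suppose that $\rho$ exceeds a large
constant, so that $\lambda=\rho^{-d}$. Let $r\in[c_2\rho^\alpha/2,\,c_2\rho^\alpha]$, with $c_2$ small.
The ball in Step 2 then has radius at most $\rho$, and so
$\ell(e^r)\le C\lambda(1+r)^{d/\alpha}\le1$. On the other hand, $e^rg\ge1$ on a centered ball of radius
$cr^{1/\alpha}$, and so $\ell(e^r)\ge c\lambda r^{d/\alpha}\ge c$. Integrating $\ell K_1(\ell)$ over
these values of $r$ gives $\theta\ge c\rho^\alpha$. For bounded $\rho$, this bound follows from
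$\theta\ge1$.

Next, restrict the first integral in \eqref{eq:three}, whose integrand is nonnegative, to
$\tau\le c/(1+\lambda)$. There $\ell\le1$, and \eqref{eq:small} gives
$\theta-1\ge c\lambda/(1+\lambda)^2$. Since $\theta\ge2$ when $\lambda$ is small, we have
$\theta-1\ge c/(1+\lambda)$ in all cases. As $t\mapsto t/(1+t)$ is increasing, it follows that
$(\theta-1)/\theta\ge c/(1+\lambda)$. \qed

\section{Proof of Lemma \ref{lem:euler} and Lemma \ref{lem:final}}\label{app:compare}
\begin{proof}[Proof of Lemma \ref{lem:euler}]
We may assume that $D_h\le1$. For $|x|\le R_0$ and $s\le\beta$ we have
$|y_j|\le R_0+\sqrt\beta\max_i|\xi_i|$, and the right side has every $L^n$ norm at most $C_nR_0$. As a
function of $(y_1,\dots,y_M)$, the estimator $F$ has differential
\[
 \sum_jw_j\nabla^2\ln g(y_j)\dd y_j
 +\sum_jw_j\big(\nabla\ln g(y_j)-F\big)\big(\nabla\ln g(y_j)\cdot\mathrm dy_j\big).
\]
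Therefore, for $|x|,|x'|\le R_0$ and $s,s'\in[0,\beta]$,
\begin{equation}\label{eq:lip}
 \E|F|^4\le CR_0^{4\alpha-4},\qquad
 |b(x,s)-b(x',s')|\le CR_0^{2\alpha-2}\big(|x-x'|+|s-s'|^{1/2}\ln M\big).
\end{equation}

Let $\bar X$ be the continuous Euler interpolation, in the time $s$, of the scheme \eqref{eq:scheme}
with $F(\Pi x,s,\xi)$ in place of $F(x,s,\xi)$. Denote by $F_n$ its drift on the $n$th step, which has
length $\beta h$. We average this drift over the unobserved samples, a device used for stochastic
gradient methods in \cite{DNR}. Let $\hat F_s$ and $\Sigma_s$ be the conditional mean and covariance of
$F_n$ given the path of $\bar X$ up to time $s$. In its own filtration, $\bar X$ is a Brownian motion
$\bar B$ plus the drift $\hat F$.

Suppose that $\bar X$ has moved by $z$ after a time $r$ within the step. By Bayes' formula, the law of
$F_n$ given the earlier steps is then tilted by $\exp(F_n\cdot z-r|F_n|^2/2)$. It\^o's formula gives
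$\mathrm d\hat F=\Sigma\dd\bar B$, and the Hilbert-Schmidt norm satisfies
$\E\|\Sigma_s\|_{\mathrm{HS}}^2\le\E|F_n|^4$. At the start of the step, $\hat F$ equals $b$ evaluated
at $\Pi\bar X$. With \eqref{eq:lip} we obtain
\[
 \E|\hat F_s-b(\Pi\bar X_s,s)|^2\le C\beta hR_0^{4\alpha-4}\big((\ln M)^2+\beta hR_0^{2\alpha-2}\big)
 \le CD_h^2/\beta .
\]

The law of a Brownian motion plus an adapted drift $\upsilon$ has relative entropy at most
$\frac12\E\int|\upsilon|^2$ with respect to Wiener measure \cite[Proposition 1]{Lehec}. The process
$\bar X$ solves \eqref{eq:X} with $B$ replaced by $\bar B$ plus the drift
$\upsilon_s=\hat F_s-b(\Pi\bar X_s,s)$. By Pinsker's inequality, the path laws of $\bar X$ and $X$ are
within $CD_h$ in total variation. Finally, $\bar X_0=\tilde Y_1$ unless $|\bar X|$ reaches $R_0$, and
this has probability at most $\PP(\mathcal X)+CD_h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:final}]
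\emph{Step 1: the bias of the drift.} With $\Gamma=(1+|x|+\sqrt s)^{\alpha-1}$, we claim that for all
$x$ and $s>0$,
\begin{equation}\label{eq:bias}
 |b(x,s)-f(x,s)|\le\frac{C\Gamma}{Mq(x,s)} .
\end{equation}
For a large constant $C$, the function $\chi=(C-\ln g)^{1-1/\alpha}$ is comparable to
$(1+|y|)^{\alpha-1}$ and is a decreasing function of $g$. Chebyshev's inequality for oppositely ordered
functions gives $|F|\le C\sum_jw_j\chi(y_j)\le CM^{-1}\sum_j\chi(y_j)$, and likewise
$|f|\le C\E\chi(y_1)$. So $\|F\|_{L^2}+|f|\le C\Gamma$.

Let $S=\sum_jg(y_j)$ and $n=\E S=Mq$. The vector $S(F-f)=\sum_j(\nabla g(y_j)-fg(y_j))$ is a sum of
independent centered terms. Hence
\[
 b-f=\E[(F-f)(1-S/n)].
\]
Since $g^2+|\nabla g|^2\le Cg$, we have $\E|S(F-f)|^2\le C\Gamma^2n$ and $\operatorname{Var}S\le Cn$. By
the Cauchy-Schwarz inequality, the event $\{S\ge n/2\}$ contributes at most $C\Gamma/n$. Its complement
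has probability at most $e^{-cn}$ by Chernoff's bound, as $g$ is bounded, and so contributes at most
$C\Gamma e^{-cn/2}$. This proves \eqref{eq:bias}.

\emph{Step 2: comparison of path laws.} We may assume that $\lambda(x,s)\ge1$. Write $X$ for the
coordinate process, let $\mathbb W$ be Wiener measure started from $x$ at time $s$, and put
$Z_r=q(X_r,r)/q(x,s)$. The exact process has law $\mathbb Q=Z_0\mathbb W$. Its endpoint has density at
most $Ce^{-c|y|^2}$, since $|x|\le s$ and $s\ge1$. By the bridge representation and $|x|\le R_0/2$,
\[
 \mathbb Q(\mathcal X)\le Ce^{-c(\ln M)^2}\le C/M\le C/\lambda(x,s).
\]

Stop the exact and the averaged process on reaching the radius $R_0$. The log-density of the second
stopped law with respect to the first is $L=N-\frac12\langle N\rangle$, where $N$ is the stochastic
integral of $b-f$. Their total variation distance equals $2\E_{\mathbb Q}(1-e^L)_+$, and
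$(1-e^L)_+\le|N|+\langle N\rangle^{1/2}$. By the Burkholder-Davis-Gundy inequality and \eqref{eq:bias},
this distance is at most
\[
 C\,\E_{\mathbb Q}\langle N\rangle^{1/2}\le\frac{C\sqrt s}{Mq(x,s)}\;
 \E_{\mathbb Q}\sup_{0\le r\le s}\frac{(2\sqrt s+|X_r|)^{\alpha-1}}{Z_r}.
\]
Put $\Upsilon=(2\sqrt s+|X_0|)^{\alpha-1}$, and let $\mathcal F_r$ be generated by the path up to time
$r$. By convexity, the quantity under the supremum is at most
$\E_{\mathbb W}[\Upsilon\mid\mathcal F_r]/Z_r=\E_{\mathbb Q}[\Upsilon/Z_0\mid\mathcal F_r]$. Doob's
$L\ln L$ inequality and the bound $1/Z_0\le Ce^{C|X_0|^\alpha}$ show that the last expectation in the
display is at most
\[
 C+C\,\E_{\mathbb W}\big[\Upsilon\ln_+(\Upsilon/Z_0)\big]\le C(\sqrt s+|x|)^{2\alpha-1}.
\]
Restricting the integral defining $q$ to the unit ball gives $Mq(x,s)\ge c\lambda(x,s)$. So the stopped
laws are within $C(\sqrt s+|x|)^{2\alpha}/\lambda(x,s)$ in total variation. The stopped path determines
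the event $\mathcal X$ and, outside that event, the endpoint. Together with the bound on
$\mathbb Q(\mathcal X)$, this proves the lemma.
\end{proof}

\section{Proof of Proposition \ref{prop:stein}}\label{app:stein}
Suppose that $\PP(|\hat Y_1|\le R)\ge\eta>0$ along sequences $\beta_i\to\infty$ and $h_i$. The last
Gaussian increment bounds this probability by $CR/\sqrt{\beta_ih_i}$, so $h_i\to0$.

Interpolate the scheme continuously, and write the first coordinate of $\hat Y/\sqrt{\beta_i}$ as
$W^1+A^i$, where $W^1$ is the first coordinate of $W$. The increments of $A^i$ are bounded in absolute
value by those of the increasing function $K^i$ that starts at zero and has slope
$\max_j|\xi_j^{(n)}|/\sqrt{1-t_n}$ on $[t_n,t_{n+1}]$. Put $c_M=\E\max_j|\xi_j|$. The mean of $K^i_t$
tends to $2c_M(1-\sqrt{1-t})$, and its variance is at most a multiple of $h_i|\ln h_i|$. By
monotonicity, $K^i$ converges to this function uniformly in probability. Hence the pairs $(W^1,A^i)$
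are tight in $C([0,1],\R^2)$.

Let $(W^1,A^\infty)$ be a subsequential limit, let $(\mathcal F_t)$ be its natural filtration, and put
$Z=W^1+A^\infty$. The increment $W^1_1-W^1_t$ is independent of $\mathcal F_t$, since this property is
preserved under weak limits. Also $|A^\infty_1-A^\infty_t|\le2c_M\sqrt{1-t}$. Thus, for $t<1$,
\[
 \PP(Z_1=0\mid\mathcal F_t)\le\PP\big(|Z_t+W^1_1-W^1_t|\le2c_M\sqrt{1-t}\;\big|\;\mathcal F_t\big)
 \le\PP(|W^1_1|\le2c_M)<1 .
\]
As $t\uparrow1$, the left side tends almost surely to $\one_{\{Z_1=0\}}$, by continuity of $Z$ and
L\'evy's zero-one law. So $\PP(Z_1=0)=0$. But $R/\sqrt{\beta_i}\to0$, and the portmanteau theorem gives
$\PP(Z_1=0)\ge\eta$, a contradiction. The assertion on the total variation distance follows by taking
$R$ large. \qed

\end{document}
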